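\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\GC}{\mathrm{GC}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\An}{\textup{[A1$_n$]}}
\newcommand{\AZ}{\textup{[A3$_Z$]}}
\newcommand{\A}[1]{\textup{[A#1]}}

\title{Higher-order Gini indices:\\ Comonotonic additivity in a single direction}
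\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Wang and Wu characterized the linear combinations of higher-order Gini deviations by sample representability, symmetry, comonotonic additivity and uniform norm continuity. We show that the first three axioms suffice. Our main result keeps the first two and imposes comonotonic additivity only when one summand has a single, fixed, nondegenerate distribution. Under positive homogeneity, every such distribution yields the same characterization. Under uniform norm continuity, it does so if and only if it is nonlattice, and in the lattice case we find all additional solutions. We also determine the functionals that satisfy all twelve Gini axioms: they correspond to Lorenz areas weighted by a symmetric polynomial probability density.

\medskip\noindent\textbf{Keywords}: Gini coefficient, comonotonicity, order statistics, inequality measurement
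\end{abstract}

\section{Introduction}

The Gini deviation (GD) of a random variable $X$ is half the expected distance between two independent draws from its distribution. Dividing by the mean gives the Gini coefficient (GC), the most common summary of income and wealth inequality. Using $n\ge2$ independent and identically distributed (iid) copies $X_1,\dots,X_n$ of $X$ leads to the higher-order indices
\begin{equation}\label{eq:GD}
\GD_n(X)=\frac1n\,\E\big[\max\{X_1,\dots,X_n\}-\min\{X_1,\dots,X_n\}\big],\qquad \GC_n(X)=\frac{\GD_n(X)}{\E[X]}.
\end{equation}
The coefficient $\GC_n$ is due to \cite{GROG24}, and \cite{HWW25} gave the family an axiomatic foundation. Their Theorem~1 states that a functional is a linear combination of higher-order Gini deviations if and only if it is sample representable (the expectation of a function of finitely many iid copies), symmetric, comonotonic additive and uniformly norm continuous. It also states that convex combinations satisfy a list of twelve \emph{Gini axioms}. An example in that paper shows that they are not the only functionals to do so.

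Comonotonic additivity is a demanding requirement. Think of a payment scheme in which the amount received is an increasing function of the recipient's income rank. The axiom asks that \emph{every} such scheme change the index by an amount that does not depend on the initial incomes. For instance, paying one dollar to each member of the richer half of a population always raises GD by $1/4$. It is natural to ask what remains if this independence is accepted for only \emph{one} scheme, whose payments are distributed as a given nonconstant random variable $Z$.

For symmetric, sample representable functionals on $L^q$, we obtain the following results.
\begin{enumerate}
\item Under positive homogeneity, additivity for one scheme characterizes the linear combinations of higher-order Gini deviations. Any nonconstant $Z\in L^q$ can be used, including the one-dollar payment above.
\item Under uniform norm continuity, the same is true if and only if $Z$ is nonlattice. For lattice $Z$, the additional solutions come from periodic functions of the order statistics.
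\item Under full comonotonic additivity, neither continuity nor homogeneity has to be assumed.
\item The twelve Gini axioms hold if and only if the index is a weighted Lorenz area whose weight is a symmetric polynomial probability density.
\end{enumerate}
The first three results strengthen the characterization of \cite{HWW25}. The fourth replaces their sufficient condition by a necessary and sufficient one.

Characterizations of rank-dependent functionals, such as those of \cite{W81}, \cite{S86}, \cite{Y87} and \cite{WWW20}, impose additivity or independence in all comonotonic directions. \cite{HWW25} use this theory to obtain a signed Choquet integral, and then show that its distortion function is a polynomial. More recently, \cite{CHH26} showed that distortion risk measures expressible through finitely many iid copies and finitely many quantiles have piecewise polynomial distortion functions, and \cite{VS26} studied inequality indices built from expected order statistics. In both papers comonotonic additivity is part of the model.

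The Choquet representation is not available as a starting point here, because additivity in one direction does not imply it (Example~\ref{ex:noA1}). We work instead with the function of $n$ observations that represents the index, and remove its interactions one order at a time. The closest results in spirit are the ``collapse to the mean'' theorems of \cite{CMM04} and \cite{BKMS21}; see also \cite{L26}. There, a convex law-invariant functional that is linear along one nonconstant random variable depends, under a semicontinuity condition, only on the mean. We assume no convexity, and we add the fixed variable only comonotonically. The role of lattice distributions recalls the theorem of \cite{CD60} on the bounded harmonic functions of a random walk.

Section~\ref{sec:2} fixes notation. Section~\ref{sec:3} states the axioms and the main characterization, and examines the need for its assumptions. Section~\ref{sec:4} describes the indices that satisfy all Gini axioms, and Section~\ref{sec:5} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

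\section{Gini indices and quantile functions}\label{sec:2}

We work on an atomless probability space with $\X=L^q$, where $q\in[1,\infty)$ is fixed, and write $\X_+=\{X\in\X:X\ge0,\ X\ne0\}$. The word ``increasing'' is meant in the weak sense. Let $Q_X$ be the left quantile function of $X$, and let $\Q$ be the set of increasing functions in $L^q(0,1)$. For a law-invariant $\rho:\X\to\R$ and $Q\in\Q$, we write $\rho(Q)$ for $\rho(Q(U))$, with $U$ uniform on $(0,1)$. Two random variables $X$ and $Y$ are comonotonic if both are increasing functions of a common random variable, and in that case $Q_{X+Y}=Q_X+Q_Y$. A random variable $Z$ is \emph{lattice} if $\p(Z\in a+\theta\Z)=1$ for some $a\in\R$ and $\theta>0$, and \emph{nonlattice} otherwise.

The distributions of the sample maximum and minimum turn \eqref{eq:GD} into
\begin{equation}\label{eq:phi}
\GD_n(X)=\int_0^1Q_X(t)\phi_n(t)\dd t,\qquad \phi_n(t)=t^{n-1}-(1-t)^{n-1}.
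\end{equation}
Here $\GD_2=\GD$. We also use the Lorenz gap
$$
G_X(p)=\int_0^p\big(\E[X]-Q_X(t)\big)\dd t,\qquad p\in[0,1].
$$
If $X\in\X_+$ has Lorenz curve $L_X$, then $G_X(p)=\E[X](p-L_X(p))$.

For $r\ge1$, define
$$
C_r=\{x\in\R^r:x_1\le\dots\le x_r\},\qquad T_r=\{t\in\R^r:0<t_1<\dots<t_r<1\}.
$$
For $Q\in\Q$ and $t\in T_r$, we abbreviate $(Q(t_1),\dots,Q(t_r))\in C_r$ by $Q(t)$.

\section{An axiomatic framework with one comonotonic direction}\label{sec:3}

\subsection{The axioms}

Let $\rho:\X\to\R$. We keep the numbering of \cite{HWW25}, and record the sample size in the first axiom.
\begin{enumerate}
\item[{[A1$_n$]}] Sample representability: for some Borel function $f:\R^n\to\R$ and every $X\in\X$ with iid copies $X_1,\dots,X_n$, the variable $f(X_1,\dots,X_n)$ is integrable and has mean $\rho(X)$.
\end{enumerate}
Axiom \A1 means that \An{} holds for some $n$. By averaging, we always take $f$ to be invariant under permutations of its arguments. It is then unique (Lemma~\ref{lem:kernel}), and we call it the \emph{kernel} of $\rho$. It is determined by its values on $C_n$, and
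\begin{equation}\label{eq:start}
\rho(Q)=n!\int_{T_n}f(Q(t))\dd t,\qquad Q\in\Q.
\end{equation}
In the remaining Gini axioms, $X$ and $Y$ range over $\X$.
\begin{enumerate}
\item[{[A2]}] Symmetry: $\rho(-X)=\rho(X)$.
\item[{[A3]}] Comonotonic additivity: $\rho(X+Y)=\rho(X)+\rho(Y)$ for comonotonic $X,Y$.
\item[{[A4]}] Uniform norm continuity: $\sup\{|\rho(X)-\rho(Y)|:\|X-Y\|_\infty\le\delta\}\to0$ as $\delta\downarrow0$.
\item[{[A5]}] Nonnegativity: $\rho$ is zero on constants and positive elsewhere.
\item[{[A6]}] Location invariance: $\rho(X+c)=\rho(X)$ for $c\in\R$.
\item[{[A7]}] Positive homogeneity: $\rho(\lambda X)=\lambda\rho(X)$ for $\lambda>0$.
\item[{[A8]}] Convexity: $\rho$ is convex on $\X$.
\item[{[A9]}] Subadditivity: $\rho(X+Y)\le\rho(X)+\rho(Y)$.
\item[{[A10]}] Convex-order consistency: $\rho$ is increasing in the convex order $\le_{\rm cx}$.
\item[{[A11]}] Mixture-concavity: $\rho$ is a concave function of the distribution.
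\item[{[A12]}] Normalization: the range of $\rho(X)/\E[X]$ over $\X_+$ is $[0,1)$.
\end{enumerate}
For a fixed $Z\in\X$, we introduce the following special case of \A3.
\begin{enumerate}
\item[{[A3$_Z$]}] Additivity in the direction $Z$: $\rho(X+Y)=\rho(X)+\rho(Y)$ whenever $X$ takes finitely many values, $Y$ is distributed as $Z$, and $X,Y$ are comonotonic.
\end{enumerate}
For law-invariant $\rho$, this says that $\rho(0)=0$ and that $\rho(Q+Q_Z)-\rho(Q)$ is the same for all step functions $Q\in\Q$. Throughout, step functions have finitely many steps.

\subsection{Axiomatic characterization}

\begin{theorem}\label{th:main}
Let $n\ge2$ and let $Z\in\X$ be nonconstant. For $\rho:\X\to\R$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\rho$ satisfies \An, \A2 and \A3.
\item $\rho$ satisfies \An, \A2, \AZ{} and \A7.
\item For some real numbers $a_1,\dots,a_{\lfloor n/2\rfloor}$, which are then unique,
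\begin{equation}\label{eq:main}
\rho(X)=\sum_{k=1}^{\lfloor n/2\rfloor}a_k\GD_{2k}(X),\qquad X\in\X.
\end{equation}
\end{enumerate}
Moreover, the axioms \An, \A2, \AZ{} and \A4 characterize the mappings \eqref{eq:main} if and only if $Z$ is nonlattice.
\end{theorem}

The characterization of \cite{HWW25} follows from the equivalence of (i) and (iii), since the mappings \eqref{eq:main} satisfy \A4. It also follows from the last statement. Only even orders appear, in agreement with the classical recurrences for expected ranges (see \cite{DN03}).

We deduce Theorem~\ref{th:main} from the next result, which does not assume symmetry and which also solves the lattice case.

\begin{theorem}\label{th:kernel}
Let $\rho$ satisfy \An{} with kernel $f$, where $n\ge1$, and let $Z\in\X$ be nonconstant with support $S$.
\begin{enumerate}[(i)]
\item The following are equivalent: $\rho$ satisfies \AZ{} and \A7; $\rho$ satisfies \A3; there is $c\in\R^n$ with $f(x)=c\cdot x$ on $C_n$.
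\item The mapping $\rho$ satisfies \AZ{} and \A4 if and only if
\begin{equation}\label{eq:periodic}
f(x)=c\cdot x+\psi(x),\qquad x\in C_n,
\end{equation}
where $c\in\R^n$ and $\psi:\R^n\to\R$ is continuous, $\psi(0)=0$, and $\psi(x+v)=\psi(x)$ for all $x\in\R^n$ and $v\in S^n$. If $Z$ is nonlattice, then $\psi=0$.
\end{enumerate}
\end{theorem}

Axiom \AZ{} constrains only averages of $f$, whereas the conclusions hold at every point. The proof has three steps. First, we perturb a quantile function on disjoint intervals of ranks, which gives an equation for the mixed increments of $f$. Second, for $n\ge2$, we use growth bounds to show that these increments vanish, after subtracting a periodic function in case (ii). Third, we split $f$ on $C_n$ into functions of $n-1$ variables. Integrating out the free rank produces polynomial weights, so the argument is carried out for weighted kernels and then repeated.

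\subsection{The role of the assumptions}

\begin{example}[Lattice directions]\label{ex:lattice}
Suppose that $\p(Z\in a+\theta\Z)=1$, and let
$$
\rho(X)=\GD(X)+\E\big[1-\cos\big(2\pi(X_1-X_2)/\theta\big)\big].
$$
Adding a copy of $Z$ to $X$ changes $X_1-X_2$ by a multiple of $\theta$. Hence $\rho$ satisfies \AZ, as well as \A2, \A4 and \An{} for all $n\ge2$. The second term is bounded and not identically zero, so $\rho$ is not positively homogeneous and is not of the form \eqref{eq:main}.
\end{example}

\begin{example}[Constant directions]
The expected sample standard deviation of three iid copies satisfies [A1$_3$], \A2, \A4 and \A7, and it satisfies \AZ{} for every constant $Z$. Its kernel is not linear on $C_3$. Thus $Z$ has to be nonconstant.
\end{example}

\begin{example}[Neither continuity nor homogeneity]
For nonconstant $Z$, choose $\beta$ so that $\eta=\GD_4-\beta\,\GD_2$ vanishes at $Z$. Then $\GD+\eta^2$ satisfies [A1$_8$], \A2 and \AZ, but it is not positively homogeneous. Therefore, once \A3 is weakened to \AZ, we cannot omit both \A4 and \A7.
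\end{example}

\begin{example}[No sample representability]\label{ex:noA1}
Consider the linear combinations $\eta$ of $\GD_4-\GD_2$, $\GD_6-\GD_2$ and $\GD_8-\GD_2$ with $\eta(Z)=0$. They form a space of dimension at least two, so one of them takes both signs. By Theorem~\ref{th:all} below, $\GD\pm\epsilon\eta$ satisfy all Gini axioms for small $\epsilon>0$. Their maximum $\GD+\epsilon|\eta|$ then satisfies \A2, \AZ, \A4--\A{10} and \A{12}. It violates \A3 at any comonotonic pair with $\eta(X)>0>\eta(Y)$. It is thus sample representability that carries additivity from one direction to all.
\end{example}

\section{Indices satisfying all Gini axioms}\label{sec:4}

Let $\G_n$ be the set of mappings that satisfy \An{} and \A2--\A{12}.

\begin{theorem}\label{th:all}
Let $n\ge2$ and let $Z\in\X$ be nonconstant. For $\rho:\X\to\R$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\rho\in\G_n$.
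\item $\rho$ satisfies \An, \A2, \AZ, \A7, \A{12}, and at least one of \A8--\A{11}.
\item There is a polynomial $w$ of degree at most $n-2$, which is a probability density on $[0,1]$ with $w(p)=w(1-p)$, such that
\begin{equation}\label{eq:lorenz}
\rho(X)=2\int_0^1G_X(p)w(p)\dd p,\qquad X\in\X.
\end{equation}
\end{enumerate}
The polynomial $w$ is unique. In particular, $\sum_{i=2}^nb_i\GD_i$ satisfies all Gini axioms if and only if
\begin{equation}\label{eq:coef}
\sum_{i=2}^nb_i=1\quad\text{and}\quad\sum_{i=2}^nb_i(i-1)\big(p^{i-2}+(1-p)^{i-2}\big)\ge0\quad\text{for all }p\in(0,1).
\end{equation}
\end{theorem}

For $X\in\X_+$, formula \eqref{eq:lorenz} reads
$$
\frac{\rho(X)}{\E[X]}=2\int_0^1\big(p-L_X(p)\big)w(p)\dd p,
$$
and $w=1$ gives GC. Weighted Lorenz areas are the linear inequality measures of \cite{M76}, and power weights were studied by \cite{A00}. Theorem~\ref{th:all} identifies the weights selected by the Gini axioms. Its proof combines Theorem~\ref{th:main} with the known relation between \A8--\A{11} and concavity of a distortion function (\cite{WWW20}).

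One might hope to recover the whole class through convex combinations by enlarging the sequence $(\GD_n)_{n\ge2}$. The next proposition shows that no sequence will do.

\begin{proposition}\label{prop:geometry}
We have $\G_2=\G_3=\{\GD\}$ and
$$
\G_4=\G_5=\{(1-a)\GD_2+a\GD_4:-2\le a\le4\}.
$$
The set $\G_6$ is not contained in the convex hull of any countable family of mappings that satisfy \A1--\A{12}.
\end{proposition}

\begin{remark}
The example $2\GD_2-\GD_4$ in \citet[Remark~1]{HWW25} is the point $a=-1$ of this segment.
\end{remark}

\section{Conclusion}\label{sec:5}

For a symmetric, positively homogeneous index that can be estimated without bias from a fixed number of observations, one rank-based payment scheme is a complete test of comonotonic additivity. If the index is additive for one nonconstant scheme, it is a linear combination of higher-order Gini deviations. With uniform norm continuity in place of homogeneity, the schemes that have this power are exactly the nonlattice ones. The remaining Gini axioms then amount to the requirement that the polynomial weight on the Lorenz gap be a probability density.

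\appendix

\section{Proofs}\label{sec:proofs}

Throughout, $Z\in\X$ is nonconstant with support $S$, and $z=Q_Z$, which takes its values in $S$. We use the maximum norm on $\R^r$. A function $g$ has \emph{linear growth} if $|g(x)|\le K(1+\|x\|)$ for some $K$. If $g$ is uniformly continuous on a convex set, subdividing segments shows that, for some $K$,
\begin{equation}\label{eq:uc}
|g(x)-g(y)|\le K(1+\|x-y\|).
\end{equation}

\subsection{Regularity of the kernel}

For $x\in\R^n$ and nonempty $A\subseteq\{1,\dots,n\}$, let $Q_{x,A}$ be the quantile function of $|A|^{-1}\sum_{i\in A}\delta_{x_i}$. The identity below is the usual polarization formula; the uniqueness of kernels goes back to \cite{H46}.

\begin{lemma}\label{lem:kernel}
If $\rho$ satisfies \An{} with kernel $f$, then
\begin{equation}\label{eq:polar}
f(x)=\frac1{n!}\sum_{A\ne\emptyset}(-1)^{n-|A|}|A|^n\rho(Q_{x,A}),\qquad x\in\R^n.
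\end{equation}
Under \A4, $f$ is uniformly continuous. Under \A3 or \A7, $f$ has linear growth.
\end{lemma}

\begin{proof}
We have $|A|^n\rho(Q_{x,A})=\sum_{i_1,\dots,i_n\in A}f(x_{i_1},\dots,x_{i_n})$. Inclusion--exclusion retains the tuples that use every index, which gives \eqref{eq:polar}. Since $\|Q_{x,A}-Q_{y,A}\|_\infty\le\|x-y\|$, the statement under \A4 follows.

Next, $f$ is bounded on bounded sets. Otherwise there is a bounded sequence $(x^k)_{k\ge1}$ with $|f(x^k)|\ge k(2^kn)^n$. A random variable with distribution $\sum_k(2^kn)^{-1}\sum_i\delta_{x^k_i}$ is bounded, and its copies satisfy $\E|f(X_1,\dots,X_n)|\ge k$ for all $k$. This contradicts \An.

Each of \A3 and \A7 gives $\rho(2X)=2\rho(X)$, so $f(2x)=2f(x)$ by \eqref{eq:polar}. Together with boundedness on the unit ball, this gives linear growth.
\end{proof}

\subsection{Weighted kernels and their increments}

A \emph{representation of length $r$} of a mapping $\rho:\Q\to\R$ is an identity
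\begin{equation}\label{eq:rep}
\rho(Q)=\sum_{j=1}^M\int_{T_r}p_j(t)\,g_j(Q(t))\dd t,\qquad Q\in\Q,
\end{equation}
where $p_1,\dots,p_M$ are distinct monomials and the functions $g_j:C_r\to\R$ are Borel with linear growth. Call $\lambda>0$ \emph{admissible} if $\rho(Q+\lambda z)-\rho(Q)$ is the same for all step functions $Q\in\Q$. We consider two cases.
\begin{enumerate}
\item[(H)] Every $\lambda>0$ is admissible.
\item[(U)] The value $\lambda=1$ is admissible, and every $g_j$ is uniformly continuous.
\end{enumerate}

Let $V_r=S^r\cap C_r$. If $\tau$ is uniform on $T_r$, then $z(\tau)$ is distributed as the ordered sample of $r$ iid copies of $Z$, so its support is $V_r$. Let $\Gamma_r$ be the additive group generated by $V_r$. For $s<s'$ in $S$, subtracting two vectors of the form $(s,\dots,s,s',\dots,s')$ shows that $(s'-s)e_i\in\Gamma_r$ for every coordinate vector $e_i$. Fix one such difference $\theta=s'-s$. Then
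\begin{equation}\label{eq:group}
S^r\subseteq\Gamma_r,\qquad\theta\Z^r\subseteq\Gamma_r,\qquad V_r\text{ spans }\R^r.
\end{equation}
Any bounded set is moved into $C_r$ by the vector $k\theta(1,2,\dots,r)\in\Gamma_r$, for a large integer $k$. Continuous $\Gamma_r$-periodic functions on $\R^r$ are bounded and uniformly continuous.

A \emph{box} is a pair $B=(a,b)\in\R^r\times\R^r$, and $B+x=(a+x,b+x)$. Its vertices are the points $B^\epsilon=(a_i+\epsilon_i(b_i-a_i))_{i\le r}$ for $\epsilon\in\{0,1\}^r$. The \emph{increment} of $g$ over $B$ is
$$
g[B]=\sum_{\epsilon\in\{0,1\}^r}(-1)^{r-\epsilon_1-\dots-\epsilon_r}g(B^\epsilon).
$$
The box is \emph{ordered} if all its vertices lie in $C_r$. In that case $B+x$ is ordered for every $x\in C_r$. A function on $C_r$ is \emph{flat} if its increments over all ordered boxes vanish.

\begin{lemma}\label{lem:local}
Suppose that \eqref{eq:rep} holds and $\lambda$ is admissible. For every ordered box $B$,
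\begin{equation}\label{eq:local}
\sum_{j=1}^Mp_j(t)\big(g_j[B+\lambda z(t)]-g_j[B]\big)=0\qquad\text{for almost every }t\in T_r.
\end{equation}
\end{lemma}

\begin{proof}
Exchanging $a_i$ and $b_i$ only changes signs, so we may assume $a_1\le b_1\le a_2\le\dots\le a_r\le b_r$. Let $J=J_1\times\dots\times J_r$ be a closed cube in $T_r$, so that $J_1,\dots,J_r$ are disjoint intervals listed from left to right. For $\epsilon\in\{0,1\}^r$, let $Q^\epsilon$ equal $a_1$ to the left of $J_1$, equal $B^\epsilon_i$ on $J_i$, and equal $b_i$ on the gap that follows $J_i$. This is an increasing step function, and hence
$$
\sum_\epsilon(-1)^{r-\epsilon_1-\dots-\epsilon_r}\big(\rho(Q^\epsilon+\lambda z)-\rho(Q^\epsilon)\big)=0.
$$
Insert \eqref{eq:rep}. If some $J_i$ contains no coordinate of $t\in T_r$, then $Q^\epsilon(t)$ does not depend on $\epsilon_i$, and the alternating sum of the integrands vanishes at $t$. Otherwise $t\in J$ and $Q^\epsilon(t)=B^\epsilon$. Thus the left side of \eqref{eq:local} has integral zero over every such cube $J$, and Lebesgue's differentiation theorem applies.
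\end{proof}

We remove the weights $p_j$ by repeated differencing, a device familiar from the Darmois--Skitovich theorem (see \cite{KLR73}). Write $\Delta_vd(x)=d(x+v)-d(x)$ for $x,v\in C_r$.

\begin{lemma}\label{lem:diff}
Let $\lambda>0$ and let $d_1,\dots,d_M:C_r\to\R$ be continuous. Suppose that, for each $x\in C_r$,
\begin{equation}\label{eq:d}
\sum_{j=1}^Mp_j(t)\,\Delta_{\lambda z(t)}d_j(x)=0\qquad\text{for almost every }t\in T_r.
\end{equation}
Then $\Delta_{\lambda v^1}\cdots\Delta_{\lambda v^M}d_j=0$ on $C_r$ for all $j$ and all $v^1,\dots,v^M\in V_r$.
\end{lemma}

\begin{proof}
By continuity and separability, the exceptional set in \eqref{eq:d} can be chosen independently of $x$. The $p_j$ are linearly independent, so $\det(p_j(t^k))_{j,k\le M}$ is a nonzero polynomial in $(t^1,\dots,t^M)\in T_r^M$. For almost every such tuple, each $d_j$ is therefore a linear combination of the functions $u_k=\sum_lp_l(t^k)d_l$, and $\Delta_{\lambda z(t^k)}u_k=0$ for each $k$. Difference operators commute, so
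$$
\Delta_{\lambda z(t^1)}\cdots\Delta_{\lambda z(t^M)}d_j=0.
$$
The tuples $(z(t^1),\dots,z(t^M))$ obtained in this way are dense in $V_r^M$, and continuity completes the proof.
\end{proof}

\begin{lemma}\label{lem:H}
In case \textup{(H)}, each $g_j$ is flat if $r\ge2$, and affine if $r=1$.
\end{lemma}

\begin{proof}
Fix an ordered box $B=(a,b)$ and put $d_j(x)=g_j[B+x]$ for $x\in C_r$. By Lemma~\ref{lem:local}, these Borel functions satisfy \eqref{eq:d} for all $\lambda>0$ and $x\in C_r$.

\underline{Step 1: smoothing.} Extend $g_j$ by zero outside $C_r$. Let $\varphi$ be smooth with compact support in the interior of $C_r$, and set $\tilde g_j(x)=\int g_j(x+y)\varphi(y)\dd y$. This function is smooth and has linear growth. By Fubini's theorem, the functions
$$
\tilde d_j(x)=\tilde g_j[B+x]=\int_{C_r} d_j(x+y)\varphi(y)\dd y,\qquad x\in C_r,
$$
also satisfy \eqref{eq:d}. Apply Lemma~\ref{lem:diff}, divide by $\lambda^M$, and let $\lambda\downarrow0$. Since $V_r$ spans $\R^r$, all derivatives of $\tilde d_j$ of order $M$ vanish on $C_r$. Hence $\tilde d_j$ is a polynomial there.

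\underline{Step 2: growth.} Suppose that this polynomial is nonzero, of degree $k$. Choose a cube $I=I_1\times\dots\times I_r\subseteq C_r$ over which its homogeneous part of degree $k$ has integral $\alpha\ne0$. Then $\int_{RI}\tilde d_j\sim\alpha R^{r+k}$ as $R\to\infty$. On the other hand,
$$
\int_{RI}\tilde d_j(x)\dd x=\int_{\R^r}\tilde g_j(y)\prod_{i=1}^r\big(\id_{RI_i+b_i}-\id_{RI_i+a_i}\big)(y_i)\dd y=O(R),
$$
because the $i$th factor has $L^1$ norm at most $2|b_i-a_i|$, and $\tilde g_j=O(R)$ on the support of the product. Therefore $r+k\le1$.

It follows that $\tilde d_j=0$ if $r\ge2$, and that $\tilde d_j$ is constant if $r=1$. Since $\varphi$ is arbitrary, $d_j$ equals a constant $\gamma_j$ almost everywhere on $C_r$, with $\gamma_j=0$ if $r\ge2$.

\underline{Step 3: the exceptional set is empty.} Let $N$ be the Borel null set of those $x\in C_r$ with $d_j(x)\ne\gamma_j$ for some $j$. Let $\tau,\tau^1,\dots,\tau^r$ be uniform on $T_r$ and $\Lambda,\Lambda_1,\dots,\Lambda_r$ uniform on $(0,1)$, all independent. For $x\in N$, equation \eqref{eq:d} gives, almost surely,
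$$
\sum_jp_j(\tau)\big(d_j(x+\Lambda z(\tau))-\gamma_j\big)=\sum_jp_j(\tau)\big(d_j(x)-\gamma_j\big).
$$
The right side is a nonzero polynomial in $\tau$, so $x+\Lambda z(\tau)\in N$ almost surely. By iteration, $x+\sum_{k=1}^r\Lambda_kz(\tau^k)\in N$ almost surely.

Since $V_r$ contains a basis of $\R^r$, the vectors $z(\tau^1),\dots,z(\tau^r)$ form a basis with positive probability. Conditionally on any such basis, the sum has a Lebesgue density. This contradicts the fact that $N$ is null, unless $N$ is empty.

For $r\ge2$, we conclude that $g_j[B]=d_j(0)=0$. For $r=1$, the difference $g_j(b+x)-g_j(a+x)$ does not depend on $x$, for any $a,b\in\R$. Then $g_j-g_j(0)$ is additive and locally bounded, and hence linear.
\end{proof}

\begin{lemma}\label{lem:U}
In case \textup{(U)}, for each $j$ there is a continuous $\Gamma_r$-periodic function $\psi_j:\R^r\to\R$ such that $g_j-\psi_j$ is flat if $r\ge2$, and linear if $r=1$.
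\end{lemma}

\begin{proof}
Write $g=g_j$. Pairing the vertices of an ordered box $B=(a,b)$ along direction $l$ and using \eqref{eq:uc}, we get
\begin{equation}\label{eq:bound}
|g[B]|\le2^{r-1}K(1+|b_l-a_l|),\qquad l=1,\dots,r.
\end{equation}
Let $v\in V_r$. By Lemmas~\ref{lem:local} and~\ref{lem:diff}, the sequence $g[B+kv]$, $k=0,1,\dots$, has vanishing $M$th differences, so it is a polynomial in $k$. It is bounded by \eqref{eq:bound}, and hence constant.

Any $\xi\in\Gamma_r$ can be written as $u-u'$, where $u$ and $u'$ are finite sums of elements of $V_r$. If $B$ and $B+\xi$ are both ordered, then
\begin{equation}\label{eq:inv}
g[B+\xi]=g[B+\xi+u']=g[B+u]=g[B].
\end{equation}

Suppose that $r=1$, so that all boxes are ordered. By \eqref{eq:inv}, $g(x+\xi)-g(x)$ is constant in $x$ for each $\xi\in\Gamma_1$. The function $\psi(x)=g(x)-x(g(\theta)-g(0))/\theta$ is then $\theta$-periodic and thus bounded. Each difference $\psi(x+\xi)-\psi(x)$ is constant in $x$, and boundedness forces that constant to be zero.

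Suppose now that $r\ge2$. For arbitrary $a,b\in\R^r$, set $D(a,b)=g[(a,b)+\xi]$, where $\xi\in\Gamma_r$ is chosen to make the box ordered. By \eqref{eq:inv}, the choice does not matter, and $D(a+\xi,b+\xi)=D(a,b)$ for all $\xi\in\Gamma_r$. One choice of $\xi$ serves for all $a,b$ in a bounded set. Hence $D$ is continuous, and it is additive when a side from $a_i$ to $b_i$ is replaced by two sides, from $a_i$ to $c_i$ and from $c_i$ to $b_i$.

If $b_i-a_i=\theta$, additivity and invariance give $D(a,b+(k-1)\theta e_i)=kD(a,b)$ for all integers $k\ge1$. The left side is bounded in $k$, by \eqref{eq:bound} with $l\ne i$. Thus $D(a,b)=0$ for these boxes, and additivity shows that $D$ is $\theta$-periodic in each of its $2r$ arguments. Define the continuous function
$$
\psi(x)=\theta^{-r}\int_{[0,\theta]^r}D(a,x)\dd a.
$$
For $\xi\in\Gamma_r$, we have $D(a,x+\xi)=D(a-\xi,x)$, so periodicity in $a$ gives $\psi(x+\xi)=\psi(x)$.

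Finally, let $B$ be an ordered box. Choose $\xi\in\Gamma_r$ that moves into $C_r$ a cube containing $[0,\theta]^r$ and the vertices of $B$. For $a$ and $x$ in that cube, $D(a,x)-g(x+\xi)$ is a sum of terms that each omit a coordinate of $x$. Such terms have zero increment in $x$. Therefore $\psi[B]=g[B+\xi]=g[B]$, and $g-\psi$ is flat.
\end{proof}

\subsection{Splitting a flat function}

On a product set, a function with zero increments is plainly a sum of functions of fewer variables. We need this on the cone $C_r$, with control of the summands. Let $x_{-i}$ denote $x$ with its $i$th coordinate deleted.

\begin{lemma}\label{lem:split}
Let $r\ge2$ and let $g:C_r\to\R$ be flat. Then $g(x)$ is a finite sum of terms $\pm g(\sigma(x_{-i}))$, where the indices $i$ and the Lipschitz maps $\sigma:C_{r-1}\to C_r$ do not depend on $x$.
\end{lemma}

\begin{proof}
For $x\in C_r$, put $x_0=-\infty$ and $x_{r+1}=\infty$, and let $m_i(x)$ be the point of $[x_{i-1},x_{i+1}]$ nearest to $0$. Let $\pi_i(x)\in C_r$ be $x$ with $x_i$ replaced by $m_i(x)$. This is a Lipschitz function of $x_{-i}$. For functions $u$ on $C_r$, define
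$$
P_iu=u\circ\pi_i,\qquad W=(\mathrm{Id}-P_r)\cdots(\mathrm{Id}-P_1).
$$
Each $P_iu$ is flat, so $W$ preserves flatness.

For $x,y\in C_r$, write $y\preceq x$ if, for every $i$, the coordinate $y_i$ belongs to $\{0,x_1,\dots,x_r\}$ and lies between $0$ and $x_i$, endpoints included. This is a partial order, and $\pi_i(x)\preceq x$. The number $\nu(x)$ of points $y\preceq x$ is at most $\bar\nu=(r+1)^r$.

We claim that if $u$ is flat and vanishes on $E=\{y:y\preceq x,\ y\ne x\}$, then $Wu(x)=0$. Both $E$ and $E\cup\{x\}$ are mapped into themselves by every $\pi_i$. Vanishing on either set is therefore preserved by every factor $\mathrm{Id}-P_i$. If $\pi_i(x)=x$ for some $i$, then that factor produces the value zero at $x$, and the claim follows.

Otherwise $m_i(x)\ne x_i$ for all $i$. Consider the box $(m(x),x)$. It is ordered, because
$$
\max\{m_i(x),x_i\}\le\min\{m_{i+1}(x),x_{i+1}\},\qquad i<r.
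$$
Its $2^r$ vertices are distinct, and all of them except $x$ lie in $E$. Flatness gives $u(x)=0$, and the claim follows in this case too.

By the claim and induction on $k$, we have $W^kg(x)=0$ whenever $\nu(x)\le k$. Hence $g=(\mathrm{Id}-W^{\bar\nu})g$. Expanding the right side gives a finite sum of terms $\pm g\circ\pi_{i_l}\circ\dots\circ\pi_{i_1}$ with $l\ge1$. Each has the required form with $i=i_1$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
\underline{Sufficiency.} If $f$ is linear on $C_n$, then \eqref{eq:start} gives \A3 and \A7, and hence \AZ. If \eqref{eq:periodic} holds, then $f(x+v)=f(x)+f(v)$ for $x\in C_n$ and $v\in V_n$, so \eqref{eq:start} gives \AZ. In this case $f$ is uniformly continuous on $C_n$ by \eqref{eq:group}, and \A4 follows from $\|Q_X-Q_Y\|_\infty\le\|X-Y\|_\infty$.

\underline{Necessity.} Under each set of assumptions, Lemma~\ref{lem:kernel} shows that \eqref{eq:start} is a representation of length $n$. Under \AZ{} and \A4, it is in case (U). Under \A3, it is in case (H). It is also in case (H) under \AZ{} and \A7, since for step functions $Q$,
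$$
\rho(Q+\lambda z)=\lambda\rho(Q/\lambda+z)=\rho(Q)+\lambda\rho(z).
$$

Call $\Psi:\Q\to\R$ \emph{periodic} if it is a finite sum of terms $\int_{T_r}p(t)\psi(Q(t))\dd t$, where $r$ may vary, $p$ is a polynomial, and $\psi$ is continuous and $\Gamma_r$-periodic. Such a mapping satisfies
\begin{equation}\label{eq:Psi}
\Psi(Q+Q')=\Psi(Q)\qquad\text{for all }Q,Q'\in\Q\text{ such that }Q'\text{ takes values in }S.
\end{equation}
In particular, this holds for $Q'=z$.

Consider a representation of length $r\ge2$. In case (H), its functions $g_j$ are flat by Lemma~\ref{lem:H}. In case (U), Lemma~\ref{lem:U} makes them flat after a periodic mapping is subtracted, and the difference is still in case (U) by \eqref{eq:Psi}. By Lemma~\ref{lem:split}, the resulting mapping is a finite sum of terms
$$
\int_{T_r}p(t)\,u(Q(t_{-i}))\dd t=\int_{T_{r-1}}\left(\int_{t_{i-1}}^{t_{i+1}}p(t)\dd t_i\right)u(Q(t_{-i}))\dd t_{-i},
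$$
where $t_0=0$ and $t_{r+1}=1$. Here $u$ is Borel with linear growth, and it is uniformly continuous in case (U). The inner integral is a polynomial in $t_{-i}$. Collecting monomials gives a representation of length $r-1$ in the same case.

Repeat this until $r=1$, and apply Lemma~\ref{lem:H} or Lemma~\ref{lem:U} once more. We obtain
$$
\rho(Q)=\int_0^1Q(t)\phi(t)\dd t+\Psi(Q),\qquad Q\in\Q,
$$
where $\phi$ is a polynomial, and $\Psi$ is constant in case (H) and periodic in case (U).

On $C_n$, the map $x\mapsto Q_{x,A}$ is the restriction of a linear map. Formula \eqref{eq:polar} therefore gives $f(x)=c\cdot x+\psi(x)$ on $C_n$, where $\psi$ is the contribution of $\Psi$. Additivity with $X=0$ yields $\psi(0)=f(0)=\rho(0)=0$. In case (H), $\psi$ is constant and hence zero, which proves (i).

In case (U), $\psi$ is continuous on $C_n$. For $v\in V_n$, the function $Q_{v,A}$ takes values in $S$, so \eqref{eq:Psi} gives $\psi(x+v)=\psi(x)$ for $x\in C_n$. As in \eqref{eq:inv}, it follows that $\psi(x+\xi)=\psi(x)$ whenever $\xi\in\Gamma_n$ and $x,x+\xi\in C_n$. Every bounded set can be moved into $C_n$ by an element of $\Gamma_n$, so $\psi$ extends to a continuous $\Gamma_n$-periodic function on $\R^n$. By \eqref{eq:group}, this proves \eqref{eq:periodic}.

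If $Z$ is nonlattice, then $S-S$ generates a dense subgroup of $\R$. Hence $\Gamma_n$ is dense in $\R^n$, and $\psi=\psi(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:GD} and \eqref{eq:phi}, each mapping \eqref{eq:main} satisfies \An, \A2, \A3, \A4 and \A7.

Conversely, assume \An{} and \A2. Assume also either \A3, or \AZ{} and \A7, or \AZ{} and \A4 with $Z$ nonlattice. By Theorem~\ref{th:kernel}, the kernel is linear on $C_n$. The order statistics of $n$ iid uniform variables have polynomial densities of degree $n-1$, so
\begin{equation}\label{eq:L}
\rho(X)=\int_0^1Q_X(t)\phi(t)\dd t
\end{equation}
for a polynomial $\phi$ of degree at most $n-1$. Evaluating at Bernoulli variables shows that $\rho$ determines $\phi$. Since $Q_{-X}(t)=-Q_X(1-t)$ almost everywhere, \A2 gives $\phi(t)=-\phi(1-t)$.

Thus $\phi$ is an odd polynomial in $2t-1$ of degree at most $n-1$. The polynomial $\phi_{2k}$ is odd in $2t-1$ and has degree exactly $2k-1$, so $\phi_2,\phi_4,\dots,\phi_{2\lfloor n/2\rfloor}$ form a basis of this space. This proves \eqref{eq:main} and the uniqueness of its coefficients. For lattice $Z$, Example~\ref{ex:lattice} shows that the characterization with \A4 fails.
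\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Let $\rho$ be given by \eqref{eq:L}, with $\phi(t)=-\phi(1-t)$ and $\deg\phi\le n-1$. Since $\int_0^1\phi=0$ and $G_X(0)=G_X(1)=0$, integration by parts gives \eqref{eq:lorenz} with $w=\phi'/2$. The map $\phi\mapsto w$ is a bijection onto the polynomials of degree at most $n-2$ that satisfy $w(p)=w(1-p)$.

Put $h(t)=\int_{1-t}^1\phi(s)\dd s$, the value of $\rho$ at a Bernoulli variable with mean $t$. By Fubini's theorem and differentiation,
\begin{equation}\label{eq:h}
\rho(X)=\int_\R h(\p(X>x))\dd x,\qquad h(0)=h(1)=0,\qquad h''=-2w,\qquad h'(0)=\int_0^1w(p)\dd p.
\end{equation}
In particular, $\rho$ determines $w$.

\underline{(i)$\Rightarrow$(ii).} This is immediate.

\underline{(ii)$\Rightarrow$(iii).} By Theorem~\ref{th:main}, $\rho$ has the form just described. We first show that $h$ is concave. Under \A{11}, this follows by mixing Bernoulli distributions. For the other cases, let $0\le s<t\le1$, and take events $A,A'$ of probability $(s+t)/2$ with $\p(A\cap A')=s$. Each of \A8, \A9 and \A{10}, together with \A7, gives
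$$
h(s)+h(t)=\rho(\id_A+\id_{A'})\le2\rho(\id_A)=2h\big((s+t)/2\big).
$$
For \A{10}, we used $\id_A+\id_{A'}\le_{\rm cx}2\cdot\id_A$. Hence $h$ is concave and $w\ge0$.

Concavity gives $h(t)\le h'(0)t$, so $\rho(X)\le h'(0)\E[X]$ on $\X_+$. For Bernoulli variables, $\rho(X)/\E[X]=h(t)/t\to h'(0)$ as $t\downarrow0$. Axiom \A{12} therefore forces $h'(0)=1$, and $w$ is a probability density.

\underline{(iii)$\Rightarrow$(i).} By the bijection above, $\rho$ has the form \eqref{eq:main}, so \An, \A2--\A4 and \A7 hold. As $w$ is a nonzero polynomial that is nonnegative on $[0,1]$, the function $h$ is strictly concave. Since $h'(0)=1$, we have $0<h(t)<t$ on $(0,1)$. Now \eqref{eq:h} gives \A5, \A6, \A{11}, and $0\le\rho(X)<\E[X]$ on $\X_+$. The Bernoulli ratios $h(t)/t$ for $t\in(0,1]$ fill $[0,1)$, which proves \A{12}.

Finally, we have the standard identity
$$
G_X(p)=\min_{c\in\R}\E\big[p(X-c)_++(1-p)(c-X)_+\big],\qquad p\in(0,1),
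$$
where the minimum is attained at $c=Q_X(p)$. The expression inside the expectation is jointly convex in $(X,c)$. Hence $X\mapsto G_X(p)$ is convex and increasing in the convex order. Integrating against $w\ge0$ gives \A8 and \A{10}, and \A9 follows from \A7 and \A8.

For the last statement, the weight of $\GD_i$ is $w_i(p)=\frac{i-1}2\big(p^{i-2}+(1-p)^{i-2}\big)$, which has integral one. Thus \eqref{eq:coef} says precisely that $\sum_ib_iw_i$ is a probability density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
By Theorems~\ref{th:main} and~\ref{th:all}, the only member of $\G_2$ or $\G_3$ is $\GD$. The members of $\G_4$ or $\G_5$ are the mappings $(1-a)\GD_2+a\GD_4$ with $1+a(w_4-1)\ge0$ on $[0,1]$. The range of $w_4-1$ is $[-1/4,1/2]$, so this condition means $-2\le a\le4$.

Now take a countable family of mappings that satisfy the Gini axioms. Their weights are nonzero polynomials, so there is a point $s\in(0,1)$ at which all of them are positive. The weight of any convex combination is then positive at $s$. However, the probability density proportional to $(p-s)^2(1-p-s)^2$ is symmetric, has degree four, and vanishes at $s$. By Theorem~\ref{th:all}, it defines a member of $\G_6$ outside the convex hull of the family.
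\end{proof}

\end{document}
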